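# Lasso and Worst-Case Decoys

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with $n$ samples on the partially-rotated designs of Buhai. The $k$ columns on the support of the secret are randomly rotated, and the other $N$ columns, which we call *decoys*, are arbitrary. Lasso is known to achieve its fast rate for every choice of decoys. We ask which decoys are the worst, and how much worse they are than Gaussian ones.

We show that $N$ arbitrary decoys are never worse than $4N$ independent Gaussian decoys, up to lower-order terms. In particular, if the support columns are Gaussian, exact recovery needs at most $2.78k$ samples beyond the Donoho–Tanner threshold, for any number of decoys. The constant $4$ cannot be lowered to $2.1$. For $N\le n$ we solve the problem exactly: orthonormal decoys are the worst. At $N=n$ they lower the recoverable sparsity from $0.482n$ to $0.337n$.

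The proof has two parts. We first give a formula for the error of Lasso in terms of its risk on pure noise when only the decoys are present. We then bound this risk using a Brownian motion that sticks to the faces of the polytope dual to the decoys.

## 1 Introduction

In sparse linear regression one observes a design $X\in\mathbb R^{n\times d}$ and a response
$$y=X\beta+\sigma g,\qquad g\sim N(0,I_n).$$
The secret $\beta$ has a support $S$ of size $k$. We write $s\in\{\pm1\}^k$ for its signs and $N=d-k$ for the number of remaining columns. An estimate $\hat\beta$ is judged by its prediction error $\frac1n\|X\hat\beta-X\beta\|^2$.

**Lasso.** We consider the constrained Lasso [Tib96],
$$\hat\beta\in\arg\min\{\|y-Xb\|:\|b\|_1\le\|\beta\|_1\}.$$
On i.i.d. Gaussian designs its behavior is known with exact constants [DT09, Sto09, OTH13, ALMT14].

Buhai [Buh25] showed that the order of magnitude of the error survives with much less randomness. Suppose that only $X_S$ is randomly rotated, and that the *decoys* $X_{S^c}$ are arbitrary. Then the prediction error is $O(\sigma^2k\log d/\lambda_{\min}n)$, where $\lambda_{\min}$ is the smallest eigenvalue of the normalized Gram matrix of $X_S$.

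This bound treats all decoys alike, but the error does depend on them. For example, $N$ copies of one decoy do no more harm than a single copy. We therefore ask:

> *Which decoys are the worst for Lasso, and how much can an adversary gain over choosing them at random?*

**Notation.** We scale the design so that the decoys have norm at most $1$ instead of $\sqrt n$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_K$ for the projection onto a closed convex set $K$. Throughout, $n\ge2$, $1\le k\le n$ and $N\ge1$. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. For $z\sim N(0,1)$ with density $\phi$ and tail $Q(t)=\mathbb P(z>t)$, let
$$\psi(t)=\mathbb E(|z|-t)_+^2=2(1+t^2)Q(t)-2t\phi(t).$$

### 1.1 Main result: the worst decoys

We measure the error at the least favorable magnitudes of the secret.

**Definition 1.1 (Error and recovery).** Let
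$$\operatorname{err}(X)=\sup_\beta\|X\hat\beta-X\beta\|/\sigma,$$
where the supremum is over all $\beta$ with support $S$ and signs $s$. We say that *recovery holds* if every such $\beta$ is the only vector $b$ with $Xb=X\beta$ and $\|b\|_1\le\|\beta\|_1$.

Thus the prediction error is at most $\sigma^2\operatorname{err}(X)^2/n$, with equality for all large enough multiples of $\beta$ (Lemma 4.1). Recovery means that basis pursuit succeeds in the absence of noise.

In both of the following models, $X_{S^c}=A$ is an arbitrary fixed matrix with columns $a_1,\dots,a_N$ of norm at most $1$. The noise is independent of the design.

**Model 1.2 (Rotated support).** Let $X_S=RU$, where $U\in\mathbb R^{n\times k}$ is any matrix of rank $k$ and $R$ is a uniformly random orthogonal matrix. Set $\kappa=\frac{n-k+1}{n}\,s^\top(U^\top U)^{-1}s$.

**Model 1.3 (Gaussian support).** Let $X_S$ have i.i.d. $N(0,1/n)$ entries. Set $\kappa=k$.

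Model 1.2 is the leading example of [Buh25], and it has $\kappa\le k/\lambda_{\min}$. Model 1.3 is the semirandom Gaussian design of that paper, without the exact normalization of the support columns.

Our benchmark is
$$\Delta_G(N)=\min_{t\ge0}\{k+\kappa t^2+N\psi(t)\}.$$
For $\kappa=k$, this is the Donoho–Tanner threshold, the number of samples at which recovery starts to hold on a fully Gaussian design [DT09, Sto09, ALMT14]. Gaussian decoys force a squared error of this size in both models.

**Lemma 1.4 (Gaussian decoys).** *In either model, replace $A$ by an independent matrix with i.i.d. $N(0,1/n)$ entries, and let $\delta=\min\{n,\Delta_G(N)\}$. For every $u\ge1$, with probability at least $1-e^{-u^2}$,*
$$\operatorname{err}(X)\ge\sqrt\delta-C\big(u+\sqrt{\log\delta}\big).$$

The main result is that an adversarial decoy is worth at most four Gaussian ones.

**Theorem 1.5 (Main result).** *In either model, for every $A$ and every $u\ge1$, with probability at least $1-e^{-u^2}$,*
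$$\operatorname{err}(X)\le\sqrt{\min\{n,\Delta_G(4N)\}}+Cu.$$
*If $n\ge\Delta_G(4N)+Cu\sqrt n$, then recovery holds with probability at least $1-e^{-u^2}$. Moreover,*
$$\Delta_G(4N)\le\Delta_G(N)+2\kappa\log4\le\Delta_G(N)+2.78\,\kappa.\tag{1}$$

There is no assumption on the size of $N$. For comparison with [Buh25], we have $\Delta_G(4N)\le k+2\kappa\log(2eN/\kappa)$ whenever $\kappa\le2N$.

When the decoys can be chosen orthonormal, we determine the worst case exactly. Let
$$\Delta_\perp=k+\inf\Big\{x\in[0,n):\ \min_{t\ge0}\Big[\frac{n}{n-x}\,\kappa t^2+N\psi(t)\Big]\le x\Big\},$$
where the infimum of the empty set is taken to be $n$. This is the Gaussian formula with $\kappa$ inflated by a factor that depends on the error itself.

**Theorem 1.6 (Orthonormal decoys are the worst).** *In either model, let $\delta=\min\{n,\Delta_\perp\}$ and $u\ge1$. Each of the following holds with probability at least $1-e^{-u^2}$.*

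1. *For any fixed $A$, $\operatorname{err}(X)\le\sqrt\delta+Cu$.*
2. *If $N\le n$ and $A^\top A=I_N$, then $\operatorname{err}(X)\ge\sqrt\delta-C(u+\sqrt{\log\delta})$.*

**Corollary 1.7 (Worst-case phase transition).** *In Model 1.3 with $N\le n$, let $u\ge1$ and*
$$k^*=n-\min_{t\ge0}\{nt^2+N\psi(t)\}.$$
*If $k\le k^*-Cu\sqrt n$, then for every $A$ recovery holds with probability at least $1-e^{-u^2}$. If $k\ge k^*+C(u+\sqrt{\log n})\sqrt n$ and $A^\top A=I_N$, then recovery fails with probability at least $1-e^{-u^2}$.*

For $N=n$ we get $k^*\approx0.337n$, whereas $n$ Gaussian decoys allow $k\approx0.482n$. So the adversary can move the Donoho–Tanner curve. In the next two regimes, however, it gains nothing to first order.

**Corollary 1.8 (When Gaussian decoys are the worst).** *In either model, let $k\to\infty$, and suppose that $\Delta_G(N)=o(n)$ or that $N/n\to\infty$. Then for every sequence of decoy matrices, with probability $1-o(1)$,*
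$$\operatorname{err}(X)^2\le(1+o(1))\min\{n,\Delta_G(N)\}.$$
*Gaussian decoys attain this bound.*

### 1.2 Our framework: the null risk

The decoys affect the error through a single function of one variable. Write
$$\|v\|_A=\|A^\top v\|_\infty,\qquad K_\lambda=\{v\in\mathbb R^n:\|v\|_A\le\lambda\}.$$

**Definition 1.9 (Null risk).** The *null risk* of $A$ is $r_A(\lambda)=\mathbb E\operatorname{dist}(g,K_\lambda)^2$. A number $x\in[0,n)$ is *feasible* if, for some $\lambda\ge0$,
$$\frac n{n-x}\,\kappa\lambda^2+r_A(\lambda)\le x.$$
Let $x_A$ be the infimum of the feasible numbers, or $n$ if there are none. Let $\Delta_A=k+x_A$.

By duality, $r_A(\lambda)=\mathbb E\|A\hat b\|^2$, where $\hat b$ minimizes $\frac12\|g-Ab\|^2+\lambda\|b\|_1$. It is the risk of the penalized Lasso that is given only the decoys and pure noise.

**Proposition 1.10 (The null risk determines the error).** *In either model, let $\delta=\min\{n,\Delta_A\}$ and $u\ge1$. Each of the following holds with probability at least $1-e^{-u^2}$.*

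1. *$\sqrt\delta-C(u+\sqrt{\log\delta})\le\operatorname{err}(X)\le\sqrt\delta+Cu$.*
2. *If $\Delta_A\le n-Cu\sqrt n$, then recovery holds.*
3. *In Model 1.3, if $\Delta_A\ge n+C(u+\sqrt{\log n})\sqrt n$, then recovery fails.*

The adversary's problem is therefore to maximize $\Delta_A$. We use two bounds.

**Proposition 1.11 (Comparison with Gaussian decoys).** *For every $A$, $\Delta_A\le\Delta_G(4N)$.*

**Lemma 1.12 (Orthonormal decoys maximize the null risk).** *For every $A$ and $\lambda\ge0$, $r_A(\lambda)\le N\psi(\lambda)$, with equality if $A^\top A=I_N$.*

Lemma 1.12 is a version of Šidák's inequality [Šid67] for distances. A Wasserstein analogue of the Gaussian correlation inequality [Roy14], together with a notion of Gaussian codimension for convex sets, was recently developed in [COM26]. The lemma is an inequality of that kind for slabs, and we claim no novelty for it. We include a short proof.

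### 1.3 Discussion: the constant four

Theorem 1.5 is false with $2.1$ in place of $4$ (Appendix C). We do not know the best constant.

As $k\to\infty$, Theorem 1.6 and Corollary 1.8 give the worst-case error up to a factor $1+o(1)$ in all regimes but one. (For $\log N=o(n)$, Gaussian decoys have norms $1+o(1)$, so the adversary can use them after a negligible rescaling.) The remaining regime is $n<N=O(n)$ with squared error of order $n$. There we only place the worst case between $\Delta_G(N)$ and $\min\{\Delta_\perp,\Delta_G(4N)\}$, both capped at $n$.

The results of [Buh25] also allow a rotated set larger than the support, and weaker notions of rotation. Our proofs use exact rotation invariance of the support columns, and we make no claim in those settings.

### 1.4 Related work

For arbitrary decoys, the least-squares certificate [Fuc04] and a union bound give recovery from about $2\kappa\log N$ samples. Bounds with the same $\log N$ dependence for the width of a polyhedral cone appear in [MBKW20]. For fixed designs, rates with $\log(d/k)$ are known in terms of restricted eigenvalue constants [BLT18, Bel18]. The null risk is the second moment of the *noise barrier* of [Bel18]. These results do not locate the recovery threshold when $k$, $n$ and $N$ are proportional.

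Exact results beyond i.i.d. Gaussian designs cover independent entries [OT18], well-conditioned Gaussian covariances [CMW23], and nearly deterministic designs with generic singular vectors [DSL24]. All of these restrict the decoys.

In Model 1.3 the decoys can be absorbed into the loss function. For $A=I_n$ this gives a corrupted sensing program [FM14]. In the proportional regime, formulas in terms of expected Moreau envelopes are known for general losses [TAH18], and they are the closest precedent for Proposition 1.10. That proposition is non-asymptotic, uniform over $A$, and allows an arbitrary Gram matrix on the support.

The process behind Proposition 1.11 is the edge walk that Lovett and Meka [LM15] introduced for discrepancy minimization. We use its correlation with the driving noise, and compare the loss in this correlation with the Donoho–Tanner formula.

### 1.5 Organization

Section 2 outlines the argument. Sections 3, 4 and 5 prove Proposition 1.11, Proposition 1.10 and Lemma 1.12, respectively. Section 6 derives the main results. Appendix A states the standard facts we use, Appendix B proves Lemma 1.4 and Corollary 1.8, and Appendix C gives the lower bound on the constant.

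## 2 Techniques

For this overview, consider recovery in Model 1.3 and ignore lower-order terms. Proposition 1.10 reduces recovery to finding a random vector $v\in K_t$ that is well correlated with a Gaussian vector $g$:
$$(\mathbb E\langle g,v\rangle)^2\ge k\,\mathbb E\|v\|^2+nkt^2.\tag{2}$$
Suppose that $\mathbb E\|v\|^2\le n$ and $\mathbb E\langle g,v\rangle=n-\ell$. Then (2) holds once $n\ge k+kt^2+2\ell$. To compete with Gaussian decoys, we need a loss $\ell=O(N\psi(t))$.

**Attempt via projection.** The obvious choice is $v=\Pi_{K_t}g$. By Lemma 1.12 its mean squared distance from $g$ is at most $N\psi(t)$. Its loss in correlation is larger, however. For orthonormal decoys the loss is $2NQ(t)$, which is about $\frac{t^2}2N\psi(t)$ for large $t$. At the recovery threshold $t^2$ is of order $\log(N/n)$, so this choice loses an unbounded factor in the number of decoys.

Inserting Lemma 1.12 directly into Definition 1.9 does not help either. At $x=n-k$ it requires $n\lambda^2+N\psi(\lambda)\le n-k$, which has no solution once $N\ge7n$.

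**A sticky walk.** Instead, reveal $g$ as the endpoint of a Brownian motion on $[0,1]$. Let $v$ follow this motion, but freeze each constraint of $K_t$ as soon as it becomes tight. A frozen constraint removes at most one dimension, and only for the time that remains. For large $t$, a constraint that freezes typically does so only about $1/t^2$ before the end. This recovers the missing factor and gives $\ell\le2N\psi(t)$.

**From test vectors to Lasso.** The error of Lasso is the distance from the noise to the cone of dual certificates. In our models this cone is the intersection of a random subspace with a cone that depends on the support through one Gaussian vector $h$. The kinematic formula accounts for the subspace exactly. The remaining problem involves only $g$ and $h$. We bound its value on both sides by one Lipschitz function, evaluated on the circle through $g$ and $h$, and this function is nearly constant on that circle.

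## 3 Test vectors and the sticky walk

From now on let $\rho=\sqrt{n\kappa}$.

**Lemma 3.1 (Test vectors).** *Let $x\in[0,n)$ and $m=n-x$. Then $x$ is feasible if and only if there are $t\ge0$ and a square-integrable random vector $v\in K_t$, defined jointly with $g$, such that $W=\mathbb E\langle g,v\rangle$ and $V=\mathbb E\|v\|^2$ satisfy*
$$W>0,\qquad W^2\ge mV+\rho^2t^2.\tag{3}$$
*If $x$ is feasible, one can take $v=\Pi_{K_t}g$ and also have $2W\ge m$. In particular, every number in $(x_A,n)$ is feasible.*

*Proof.* Given (3), let $c=m/W$ and $\lambda=ct$. Since $cv\in K_\lambda$,
$$r_A(\lambda)+\frac{\rho^2\lambda^2}m\le n-2cW+c^2\Big(V+\frac{\rho^2t^2}m\Big)\le n-2m+m=x.$$
Conversely, suppose that $\lambda=t$ witnesses feasibility, and let $v=\Pi_{K_t}g$. Then $r_A(t)=n-2W+V$, so
$$2W\ge m+\Big(V+\frac{\rho^2t^2}m\Big)\ge2\sqrt{mV+\rho^2t^2}.$$
The last claim holds because (3) is preserved when $m$ decreases. ∎

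**Lemma 3.2 (Sticky walk).** *For every $A$ and $t>0$ there is a random vector $v\in K_t$, defined jointly with $g$, such that*
$$n-2N\psi(t)\le\mathbb E\langle g,v\rangle=\mathbb E\|v\|^2\le n.$$

*Proof.* Let $(B_\theta)_{\theta\in[0,1]}$ be a standard Brownian motion in $\mathbb R^n$. Define $v_0=0$ and $dv_\theta=P_\theta\,dB_\theta$, where $P_\theta$ is the orthogonal projection onto $\{a_j:j\in I_\theta\}^\perp$ and
$$I_\theta=\{j:|\langle a_j,v_\theta\rangle|=t\}.$$
Once $j$ enters $I_\theta$, the value $\langle a_j,v_\theta\rangle$ stays constant. So $I_\theta$ only grows, the process is defined piecewise through at most $N$ stopping times, and it stays in $K_t$.

Take $g=B_1$ and $v=v_1$. By the Itô isometry,
$$\mathbb E\langle g,v\rangle=\mathbb E\|v\|^2=\int_0^1\mathbb E\operatorname{tr}P_\theta\,d\theta,\qquad\text{where }\ n-|I_\theta|\le\operatorname{tr}P_\theta\le n.$$

The process $\langle a_j,v_\theta\rangle$ is a continuous martingale. Its quadratic variation at time $\theta$ is at most $\theta$, because $\|a_j\|\le1$. By the Dambis–Dubins–Schwarz theorem, it is a scalar Brownian motion $\xi$ run on a slower clock. The reflection principle gives
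$$\mathbb P(j\in I_\theta)\le\mathbb P\Big(\max_{\theta'\le\theta}|\xi_{\theta'}|\ge t\Big)\le2\,\mathbb P(|\xi_\theta|>t).$$
Finally, Itô's formula for $(|\xi_\theta|-t)_+^2$ gives $\psi(t)=\int_0^1\mathbb P(|\xi_\theta|>t)\,d\theta$. Hence $\int_0^1\mathbb E|I_\theta|\,d\theta\le2N\psi(t)$. ∎

*Proof of Proposition 1.11.* Fix $t>0$ and let $x=\kappa t^2+4N\psi(t)$. It suffices to show that $x_A\le x$, and we may assume $x<n$. Let $m=n-x$ and take $v$ from Lemma 3.2. Then $W\ge n-2N\psi(t)>0$ and $V\le n$, so
$$W^2\ge n^2-4nN\psi(t)=nm+n\kappa t^2\ge mV+\rho^2t^2.$$
By Lemma 3.1, $x$ is feasible. ∎

## 4 Proof that the null risk determines the error

Fix $u\ge1$. We call an event *likely* if it has probability at least $1-Ce^{-u^2}$. The factor $C$ is removed at the end by replacing $u$ with a constant multiple of itself. Let $n'=n-k+1$.

We first express the error through the cone of dual certificates,
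$$\mathcal N=\{v\in\mathbb R^n:\ X_S^\top v=\tau s\text{ and }\|v\|_A\le\tau\text{ for some }\tau\ge0\}.$$
The following lemma is standard; see [Fuc04, OH16].

**Lemma 4.1.** *We have $\operatorname{err}(X)=\operatorname{dist}(g,\mathcal N)$, and all large multiples of $\beta$ attain this error. If $\mathcal N=\{0\}$, recovery fails. If $X_S$ has rank $k$ and some $v$ satisfies $X_S^\top v=\tau s$ with $\|v\|_A<\tau$, recovery holds.*

*Proof.* By scaling, take $\sigma=1$. The vector $p=X\hat\beta-X\beta$ is the projection of $g$ onto the polytope $\mathcal P=\{Xb-X\beta:\|b\|_1\le\|\beta\|_1\}$. The normal cone of $\mathcal P$ at $0$ is
$$\{v:\|\beta\|_1\|X^\top v\|_\infty\le\langle X^\top v,\beta\rangle\}=\mathcal N.$$
For $v\in\mathcal N$ we get $\|p\|^2\le\langle p,g\rangle\le\langle p,g-v\rangle$. Hence $\|p\|\le\operatorname{dist}(g,\mathcal N)$.

Replacing $\beta$ by $c\beta$ replaces $\mathcal P$ by $c\mathcal P$, and these sets increase to the polar cone $\mathcal N^\circ$. So for large $c$ we have $p=\Pi_{\mathcal N^\circ}g$, which has norm $\operatorname{dist}(g,\mathcal N)$.

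If $\mathcal N=\{0\}$, then $0$ is interior to $\mathcal P$, so $X\beta$ has a representation of smaller $\ell_1$-norm.

For the last claim, suppose $Xb=X\beta$ and $\|b\|_1\le\|\beta\|_1$. Then $\tau\|b\|_1\le\tau\|\beta\|_1=\langle X^\top v,b\rangle$. This forces $b_{S^c}=0$, and hence $b=\beta$. ∎

For $h\in\mathbb R^n$ and $\rho'\ge0$, define the polyhedral cone
$$\mathcal C_h(\rho')=\{v:\rho'\|v\|_A\le\langle h,v\rangle\}.$$

**Lemma 4.2.** *The subspace $L=\{v:X_S^\top v\in\mathbb Rs\}$ is uniformly random of dimension $n'$. There are $h\sim N(0,I_n)$, independent of $L$, and $\tilde\rho>0$ such that $X_S^\top v=(\langle h,v\rangle/\tilde\rho)\,s$ for all $v\in L$. Consequently*
$$\mathcal N=\mathcal C_h(\tilde\rho)\cap L.$$
*In Model 1.3, $\tilde\rho=\rho$. In Model 1.2, $\tilde\rho=\rho\chi/\sqrt{n'}$, where $\chi$ is a chi variable with $n'$ degrees of freedom.*

*Proof.* The first claim follows from rotation invariance. In Model 1.3, take $h=\sqrt{n/k}\,X_Ss$. It is independent of the restriction of $X_S$ to $s^\perp$, which determines $L$. If $X_S^\top v=\tau s$, then $\langle h,v\rangle=\sqrt{nk}\,\tau$.

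In Model 1.2, let $v_*=X_S(X_S^\top X_S)^{-1}s\in L$, so that $\|v_*\|=\rho/\sqrt{n'}$. Given $L$, the direction of $v_*$ is uniform in $L$. Put $h=\chi v_*/\|v_*\|+\Pi_{L^\perp}g'$, where $\chi$ and $g'\sim N(0,I_n)$ are drawn independently of everything else. Given $L$, the vector $h$ is standard Gaussian. If $X_S^\top v=\tau s$, then $\langle v_*,v\rangle=\tau\|v_*\|^2$, so $\langle h,v\rangle=\chi\|v_*\|\tau$. ∎

Next we compute the distance to $\mathcal C_h(\rho')$. Define
$$M_{\rho'}(z)=\max_{\|v\|\le1}\big\{\langle z,v\rangle^2-\rho'^2\|v\|_A^2\big\},\qquad f_{\rho'}(z)=\sqrt{\|z\|^2-M_{\rho'}(z)},$$
and let $\zeta(\rho')=(\mathbb Ef_{\rho'}(g)^2)^{1/2}$. Equivalently,
$$f_{\rho'}(z)=\min_{\|v\|\le1}\sqrt{z^\top(I-vv^\top)z+\rho'^2\|v\|_A^2}.\tag{4}$$
By (4), $f_{\rho'}$ is $1$-Lipschitz, $\zeta(\rho')$ is nondecreasing, and $\zeta(\rho')/\rho'$ is nonincreasing.

**Lemma 4.3.** *For fixed $\rho'\ge0$ and independent $g,h\sim N(0,I_n)$, it is likely that*
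$$|\operatorname{dist}(g,\mathcal C_h(\rho'))-\zeta(\rho')|\le Cu.$$

*Proof.* Abbreviate $\mathcal C=\mathcal C_h(\rho')$, $M=M_{\rho'}$ and $f=f_{\rho'}$. Let $z_\alpha=g\cos\alpha+h\sin\alpha$. We claim that, for all vectors $g$ and $h$,
$$\min_\alpha M(z_\alpha)\le\|\Pi_{\mathcal C}g\|^2\le\max_\alpha M(z_\alpha).\tag{5}$$

For the upper bound we may assume $\Pi_{\mathcal C}g\ne0$, since $M\ge0$. Let $v\in\mathcal C$ be the unit vector in its direction. Then
$$\|\Pi_{\mathcal C}g\|^2=\langle g,v\rangle^2\le\langle g,v\rangle^2+\langle h,v\rangle^2-\rho'^2\|v\|_A^2=\max_\alpha\langle z_\alpha,v\rangle^2-\rho'^2\|v\|_A^2.$$

For the lower bound, note that the polar cone $\mathcal C^\circ$ is generated by the vectors $\pm\rho'a_j-h$, and that $\|\Pi_{\mathcal C}g\|=\operatorname{dist}(g,\mathcal C^\circ)$. So there are $\alpha\in[0,\pi/2)$ and $b$ with $\|b\|_1\le1$ such that
$$\|\Pi_{\mathcal C}g\|=\|g-(\rho'Ab-h)\tan\alpha\|.$$
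Let $v$ attain $M(z_\alpha)$, with its sign chosen so that $\langle z_\alpha,v\rangle\ge0$. By Cauchy–Schwarz,
$$\langle z_\alpha,v\rangle=\sqrt{M(z_\alpha)+\rho'^2\|v\|_A^2}\ge\sqrt{M(z_\alpha)}\cos\alpha+\rho'\|v\|_A\sin\alpha.$$
Therefore
$$\|\Pi_{\mathcal C}g\|\cos\alpha=\|z_\alpha-\rho'Ab\sin\alpha\|\ge\langle z_\alpha,v\rangle-\rho'\|v\|_A\sin\alpha\ge\sqrt{M(z_\alpha)}\cos\alpha.$$
This proves (5).

Suppose that $g$ and $h$ are orthogonal and have equal norms. Then $\|z_\alpha\|=\|g\|$ for all $\alpha$. Since $\operatorname{dist}(g,\mathcal C)^2=\|g\|^2-\|\Pi_{\mathcal C}g\|^2$, (5) places $\operatorname{dist}(g,\mathcal C)$ in the interval
$$\big[\min_\alpha f(z_\alpha),\ \max_\alpha f(z_\alpha)\big].$$

For Gaussian $g$ and $h$, let $\tilde g$ be the component of $g$ orthogonal to $h$, rescaled to norm $\|h\|$. By Fact A.1, it is likely that $\|\tilde g-g\|\le Cu$. Apply the previous paragraph to $(\tilde g,h)$. Both $f$ and $\operatorname{dist}(\cdot,\mathcal C)$ are $1$-Lipschitz, so $\operatorname{dist}(g,\mathcal C)$ lies within $2\|\tilde g-g\|$ of the interval above.

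It remains to bound $\Xi=\max_\alpha|f(z_\alpha)-\mathbb Ef(g)|$. We use the rotation argument of Maurey and Pisier [Pis86]. The derivative $z'_\alpha$ is a standard Gaussian vector independent of $z_\alpha$, so
$$\mathbb E\,\Xi\le\mathbb E|f(g)-\mathbb Ef(g)|+\int_0^{2\pi}\mathbb E|\langle\nabla f(z_\alpha),z'_\alpha\rangle|\,d\alpha\le1+2\pi.$$
Since $\Xi$ is a $1$-Lipschitz function of $(g,h)$, it is likely that $\Xi\le Cu$. Finally, $|\mathbb Ef(g)-\zeta(\rho')|\le1$ by Fact A.1. ∎

We now relate $\zeta=\zeta(\rho)$ to the null risk.

**Lemma 4.4.** *$\sqrt{x_A}-C\sqrt{\log(2+x_A)}\le\zeta\le\sqrt{x_A}+6$.*

*Proof.* Write $M=M_\rho$, so that $\zeta^2=n-\mathbb EM(g)\le n$.

*Upper bound.* It suffices to show that $\zeta\le\sqrt x+6$ for every feasible $x$. Let $m=n-x$. If $m\le\sqrt n$, then $\zeta\le\sqrt n\le\sqrt x+1$. So assume $m>\sqrt n$, and take $v=\Pi_{K_t}g$ from Lemma 3.1.

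By the definition of $M$, we have $\langle g,v\rangle^2\le M(g)\|v\|^2+\rho^2t^2$. Taking expectations and using (3),
$$mV\le\mathbb E\big[M(g)\|v\|^2\big]=V\,\mathbb EM(g)+\operatorname{Cov}\big(M(g),\|v\|^2\big).$$
As functions of $g$, the variables $M(g)$ and $\|v\|^2$ have gradients of norm at most $2\|g\|$ and $2\|v\|$. By the Poincaré inequality, their covariance is at most $4\sqrt{nV}$. Also $m\le2W\le2\sqrt{nV}$. Hence
$$m\le\mathbb EM(g)+4\sqrt{n/V}\le\mathbb EM(g)+8n/m,$$
that is, $\zeta^2\le x+8n/m$. If $m\ge n/2$, the last term is at most $16$. Otherwise $x>n/2$, and it is at most $8\sqrt n\le12\sqrt x$. In both cases $\zeta\le\sqrt x+6$.

*Lower bound.* For $q\ge0$, let
$$H_q(z)=\max\{\langle z,v\rangle:\|v\|\le1,\ \rho\|v\|_A\le q\},\qquad F_q(z)=\sqrt{\|z\|^2-H_q(z)^2}.$$
Both functions are $1$-Lipschitz, the second by the same argument as in (4). Moreover, $F_q$ is nonincreasing in $q$, and $f_\rho=\min_q\sqrt{F_q^2+q^2}$.

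Let $x=\mathbb EF_q(g)^2+q^2+1$, and suppose $x<n$. Let $v$ attain $H_q(g)$. Then $V\le1$ and
$$W^2=(\mathbb EH_q(g))^2\ge\mathbb EH_q(g)^2-1=(n-x)+q^2.$$
So (3) holds with $t=q/\rho$, and $x$ is feasible. Thus $\mathbb EF_q(g)^2+q^2\ge(x_A-1)_+$ for every $q$, and Fact A.2 gives the lower bound. ∎

*Proof of Proposition 1.10.* Let $\varepsilon=C_0u/\sqrt{n'}$, where the constant $C_0$ is large enough that $|\tilde\rho/\rho-1|<\varepsilon$ is likely. Let
$$\mathcal C_+=\mathcal C_h((1+\varepsilon)\rho),\qquad\mathcal C_-=\mathcal C_h((1-\varepsilon)_+\rho).$$
By Lemmas 4.1 and 4.2, it is likely that
$$\operatorname{dist}(g,\mathcal C_-\cap L)\le\operatorname{err}(X)\le\operatorname{dist}(g,\mathcal C_+\cap L).\tag{6}$$
Let $J_\pm=J(\mathcal C_\pm)$ be the random codimensions of Fact A.3, with the randomness of $h$ included. By Lemma 4.3, Fact A.3(i) and the monotonicity of $\zeta(\rho')/\rho'$, it is likely that
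$$\sqrt{J_-}\ge(1-\varepsilon)\zeta-Cu,\qquad\sqrt{J_+}\le(1+\varepsilon)\zeta+Cu.\tag{7}$$

*Part 1.* Let $T(a)=\sqrt{k-1+\min\{n',a_+^2\}}$. By Fact A.3(i) and (ii), $\operatorname{dist}(g,\mathcal C_\pm\cap L)$ is distributed as a chi variable with $T(\sqrt{J_\pm})^2$ degrees of freedom.

The function $T$ is nondecreasing, $1$-Lipschitz, and constant on $[\sqrt{n'},\infty)$. Hence
$$|T((1\pm\varepsilon)\zeta)-T(\zeta)|\le\varepsilon\sqrt{n'}=C_0u.$$
By (6) and (7), it is therefore likely that $|\operatorname{err}(X)-T(\zeta)|\le Cu$. Now apply Lemma 4.4, noting that $T(\sqrt{x_A})^2=\min\{n,\Delta_A-1\}$ and $x_A\le\delta$.

*Part 2.* If $\Delta_A\le n-C_1u\sqrt n$, then $\sqrt{x_A}\le\sqrt{n'}-C_1u/2$. For $C_1$ large, Lemma 4.4 and (7) make $J_+<n'$ likely. By Fact A.3(iii), it is then likely that $\mathcal C_+\cap L$ contains some $v\ne0$.

We may assume $\langle h,v\rangle>0$. Otherwise $v$ lies in $L_0=L\cap\ker A^\top$. This subspace is independent of $h$, so almost surely we can replace $v$ by $\Pi_{L_0}h\ne0$. Since $\tilde\rho<(1+\varepsilon)\rho$, we get $\|v\|_A<\langle h,v\rangle/\tilde\rho$. By Lemmas 4.1 and 4.2, recovery holds.

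*Part 3.* Here $\mathcal N=\mathcal C_h(\rho)\cap L$. Suppose $\Delta_A\ge n+C_1(u+\sqrt{\log n})\sqrt n$ with $C_1$ large. Since $x_A\le n$, this gives $\sqrt{x_A}\ge\sqrt{n'}+C_1(u+\sqrt{\log n})/3$. By Lemmas 4.3 and 4.4, it is likely that $J(\mathcal C_h(\rho))\ge n'$. By Fact A.3(iii), it is then likely that $\mathcal N=\{0\}$, and recovery fails. ∎

## 5 Proof that orthonormal decoys maximize the null risk

*Proof of Lemma 1.12.* For orthonormal decoys, $\operatorname{dist}(g,K_\lambda)^2=\sum_j(|\langle a_j,g\rangle|-\lambda)_+^2$, which gives equality.

In general we add the constraints one at a time, starting from $\mathbb R^n$. Let $K$ be closed, convex and symmetric, let $\|a\|\le1$, and let $K'=\{v\in K:|\langle a,v\rangle|\le\lambda\}$. It suffices to show that
$$D(z)=\operatorname{dist}(z,K')^2-\operatorname{dist}(z,K)^2$$
satisfies $\mathbb ED(g)\le\psi(\lambda)$.

Since $\Pi_{K'}z\in K$, we have $D(z)\ge\|\Pi_Kz-\Pi_{K'}z\|^2=\|\nabla D(z)\|^2/4$. So $\sqrt D$ is $1$-Lipschitz. The function $\ell(z)=\langle a,\Pi_Kz\rangle$ is odd and $1$-Lipschitz, and $D$ vanishes wherever $|\ell|\le\lambda$.

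Suppose that $\ell(z)>\lambda$ and $\sqrt{D(z)}>q>0$. Every segment from $z$ to the set $\{\ell\le0\}$ passes through a point where $\ell=\lambda$. That point is farther than $q$ from $z$ and at least $\lambda$ from the other endpoint. So $z$ is at distance at least $\lambda+q$ from $\{\ell\le0\}$, a set of Gaussian measure at least $1/2$.

By the Gaussian isoperimetric inequality, such points $z$ have measure at most $Q(\lambda+q)$. The case $\ell(z)<-\lambda$ is symmetric. Thus $\mathbb P(\sqrt{D(g)}>q)\le2Q(\lambda+q)$, and integrating gives $\mathbb ED(g)\le\psi(\lambda)$. ∎

## 6 Proof of main results

*Proof of Theorem 1.5.* The first two claims follow from Propositions 1.10 and 1.11. For (1), note that
$$e^{t^2/2}\psi(t)=2\int_0^\infty q^2e^{-tq}\phi(q)\,dq$$
is decreasing in $t$. So $t'=\sqrt{t^2+2\log4}$ satisfies $4\psi(t')\le\psi(t)$. Evaluating the objective of $\Delta_G(4N)$ at $t'$ gives (1). ∎

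The same identity gives $\psi(t)\le e^{-t^2/2}$. Taking $t^2=2\log(2N/\kappa)$ then yields the explicit bound stated after Theorem 1.5.

*Proof of Theorem 1.6.* By Lemma 1.12, $\Delta_A\le\Delta_\perp$, with equality for orthonormal decoys. Apply Proposition 1.10. ∎

*Proof of Corollary 1.7.* If $k\le k^*$, then by Lemma 1.12,
$$\min_t\Big\{\frac{nk}{k^*}t^2+r_A(t)\Big\}\le\min_t\{nt^2+N\psi(t)\}=n-k^*.$$
So $n-k^*$ is feasible, and $\Delta_A\le n-(k^*-k)$.

If $k>k^*$ and the decoys are orthonormal, then for every $m\in(k^*,k]$,
$$\min_t\Big\{\frac{nk}mt^2+r_A(t)\Big\}\ge n-k^*>n-m.$$
So $n-m$ is infeasible. By the last claim of Lemma 3.1, $x_A\ge n-k^*$, that is, $\Delta_A\ge n+(k-k^*)$. Parts 2 and 3 of Proposition 1.10 finish the proof. ∎

## A Concentration bounds and conic formulas

**Fact A.1 (Gaussian concentration).** Let $g$ be a standard Gaussian vector. A locally Lipschitz function $F$ satisfies the Poincaré inequality $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$. If $F$ is $1$-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF(g)|>a)\le2e^{-a^2/2}$. In particular, for $u\ge1$, a chi variable with $j$ degrees of freedom is within $Cu$ of $\sqrt j$ with probability at least $1-e^{-u^2}$.

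**Fact A.2.** Let $(F_q)_{q\ge0}$ be nonnegative $1$-Lipschitz functions that are nonincreasing in $q$. If $\mathbb EF_q(g)^2+q^2\ge x\ge0$ for all $q$, then
$$\mathbb E\inf_q\sqrt{F_q(g)^2+q^2}\ge\sqrt x-C\sqrt{\log(2+x)}.$$

*Proof.* Values $q>\sqrt x$ contribute at least $\sqrt x$. Rounding $q$ up to an integer increases the square root by at most $1$. This leaves at most $\sqrt x+2$ functions, each $1$-Lipschitz and with mean at least $\sqrt x-1$. Apply Fact A.1 and a union bound. ∎

**Fact A.3 (Conic formulas).** For a polyhedral cone $\mathcal C\subseteq\mathbb R^n$, let $J(\mathcal C)$ be the codimension of the face whose relative interior contains $\Pi_{\mathcal C}g$. Let $L$ be an independent, uniformly random subspace of dimension $j\in\{1,\dots,n\}$.

(i) $\operatorname{dist}(g,\mathcal C)$ is distributed as a chi variable with $J(\mathcal C)$ degrees of freedom.

(ii) Over the randomness of $g$ and $L$, the variable $J(\mathcal C\cap L)$ is distributed as $\min\{n,J(\mathcal C)+n-j\}$.

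(iii) $\mathbb P(J(\mathcal C)<j)\le\mathbb P(\mathcal C\cap L\ne\{0\})\le2\,\mathbb P(J(\mathcal C)<j)$.

Part (i) is the conic Steiner formula ([MT14]; see Theorem 3.1 in [AL17]). Part (ii) is the kinematic formula (Section 5 in [AL17]). Part (iii) follows from (ii), because the event $J=n$ is certain for the zero cone and has probability at most $1/2$ for any other cone. By conditioning, all three parts hold for random cones independent of $g$ and $L$.

## B Deferred proofs

*Proof of Lemma 1.4.* We compare a cone with its Gaussian image, as in [GKZ19]. Lemmas 4.1 and 4.2 do not use the norms of the decoys, so (6) is still likely. Let $x=\min\{n,\Delta_G(N)-k\}$, which is at most $\delta$. By the argument for Part 1 of Proposition 1.10, with $\sqrt x$ in place of $\zeta$, it suffices to show that it is likely that
$$\sqrt{J_-}\ge(1-\varepsilon)\sqrt x-C\big(u+\sqrt{\log(2+x)}\big).\tag{8}$$

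We may assume $\varepsilon<1$. Let $\kappa'=(1-\varepsilon)^2\kappa$ and
$$\mathcal D=\{(\tau,b)\in\mathbb R\times\mathbb R^N:\sqrt{\kappa'}\,\|b\|_\infty\le\tau\}.$$
Then $\mathcal C_-=\{v:\Gamma^\top v\in\mathcal D\}$, where $\Gamma=[h,\sqrt nA]$ has i.i.d. standard Gaussian entries.

Let $1\le j\le\min\{n,N+1\}$. Almost surely, $\Gamma^\top$ maps an independent random $j$-dimensional subspace of $\mathbb R^n$ injectively onto a uniformly random $j$-dimensional subspace of $\mathbb R^{N+1}$. Applying Fact A.3(iii) to both cones gives
$$\mathbb P(J_-<j)\le2\,\mathbb P(J(\mathcal D)<j).\tag{9}$$
For $N+1<j\le n$ this inequality is trivial.

For a standard Gaussian vector $(z_0,z)\in\mathbb R\times\mathbb R^N$,
$$\operatorname{dist}((z_0,z),\mathcal D)\ge\inf_{q\ge0}\sqrt{q^2+F_q(z)^2}-|z_0|,\qquad F_q(z)^2=\sum_{i=1}^N\big(|z_i|-q/\sqrt{\kappa'}\big)_+^2.$$
With $t=q/\sqrt{\kappa'}$, we have $q^2+\mathbb EF_q(z)^2=\kappa't^2+N\psi(t)\ge(1-\varepsilon)^2x$. Facts A.1, A.2 and A.3(i) now give (8) with $J(\mathcal D)$ in place of $J_-$. Since $x\le n$, (9) transfers the bound to $J_-$. ∎

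*Proof of Corollary 1.8.* Take $u=k^{1/4}$, so that all additive error terms are of lower order. Lemma 1.4 gives the claim about Gaussian decoys.

Suppose $\Delta_G(N)=o(n)$. Fix $\eta>0$ and let $x=(1+\eta)(\Delta_G(N)-k)$. Eventually $n/(n-x)\le1+\eta$, so $x$ belongs to the set in the definition of $\Delta_\perp$. Hence $\Delta_\perp\le(1+\eta)\Delta_G(N)$, and Theorem 1.6 applies.

Suppose $N/n\to\infty$. If $\Delta_G(N)>n$, the claim is immediate from Theorem 1.5. Otherwise the optimal $t$ satisfies $\psi(t)\le n/N$, so $t\to\infty$ and $\kappa\le\Delta_G(N)/t^2=o(\Delta_G(N))$. Apply Theorem 1.5 and (1). ∎

## C Counterexample for a smaller constant

**Proposition C.1.** *In Model 1.3, let $k=\lceil0.34n\rceil$ and $A=I_n$. For large $n$, we have $\Delta_G(2.1n)\le0.997n$, but recovery fails and $\operatorname{err}(X)^2=(1+o(1))n$ with probability $1-o(1)$. Hence both the error bound and the recovery guarantee of Theorem 1.5 are false with $2.1$ in place of $4$.*

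*Proof.* Taking $t=1$ and using $\psi(1)<0.1507$ gives
$$\Delta_G(2.1n)\le2k+0.3165n\le0.997n$$
for large $n$.

Let $F(t)=t^2+\psi(t)$. Then $F'(t)=2t-4(\phi(t)-tQ(t))$ and $F''\ge2$. From $Q(0.44)\approx0.329969$ and $\phi(0.44)\approx0.362135$, we get $F(0.44)>0.6626$ and $|F'(0.44)|<0.013$. By strong convexity,
$$\min F\ge0.6626-0.013^2/4>0.662.$$
So $k^*<0.338n$, and recovery fails by Corollary 1.7. The proof of that corollary also gives $\Delta_A>n$, so $\operatorname{err}(X)^2=(1+o(1))n$ by Proposition 1.10. ∎
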